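\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Pt}{\widetilde{\mathbb P}_n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N_n}
\newcommand{\tN}{\widetilde{\mathcal N}_n}
\newcommand{\cS}{\mathcal S_n}

\title{Specification Testing for Dyadic Regression\\ Beyond the Root-$n$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a dyadic regression with $n$ nodes and nondegenerate node effects,
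the envelope test of Hounyo, Lin, and Song detects misspecification of
order $n^{-1/2}$. We show that this rate can be improved polynomially.
For every null distribution and every direction of departure, we derive
a boundary below which no uniformly valid test has nontrivial power.
The boundary is of order $n^{-1/2}$ only if reweighting the nodes can
imitate the departure. Under the moment condition of the envelope test
it can be as small as $n^{-3/4}$, and it can approach $n^{-1}$ under
stronger conditions. We construct a test that learns instruments whose
node effects nearly cancel. It is asymptotically exact uniformly over
all degrees of degeneracy. It attains the boundary in every direction
when the node effects have finite rank, and in every piecewise polynomial
direction when they are smooth and of arbitrary rank. A second version
rejects whenever the envelope test does, is asymptotically exact also
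in the non-Gaussian cases, and keeps the faster rates up to an arbitrarily
slowly diverging factor. The exponent $3/4$ cannot be increased, even
by tests that are only pointwise valid.
\end{abstract}

\section{Introduction}

A network with $n$ nodes supplies about $n^2/2$ observations to a dyadic
regression. When observations with a node in common are correlated,
however, a typical sample moment is only as precise as an average of
$n$ terms. \citet{hls}, henceforth HLS, build Kolmogorov-Smirnov (KS)
and Cram\'er-von Mises (CvM) specification tests from such moments.
Their main result, Theorem~6, concerns an envelope test at a fixed null
distribution. The test is asymptotically exact under nondegeneracy and
under independent dyads, and it may be conservative in the other
degenerate cases. Under nondegeneracy its local power is at the scale
$n^{-1/2}$.

A conditional mean restriction offers infinitely many moments, and the
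node effects may cancel in some combinations of them. We ask how much
power these combinations can provide when the dependence structure is
unknown.

Our first contribution is a detection boundary $\rho_n^*(f)$ for each
null distribution and each direction $f$. Suppose size must be controlled
uniformly under an $r$th-moment condition, $r>2$. A departure can then
be concealed by reweighting the nodes and by adding nodes too rare to
appear in the sample. A duality argument shows that these two devices
conceal every departure of smaller order than the noise in the best
single moment. The boundary lies between $n^{-(1-1/r)}$ and $n^{-1/2}$,
and we characterize the directions at each extreme.

Our second contribution is an omnibus test that adapts to this boundary.
Half of the nodes are used to learn instruments, and the other half to
test the resulting moments. The test is asymptotically exact uniformly
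over null distributions, with no condition on degeneracy or on the
limiting quantiles. With $r=4$, our sampling and moment assumptions are
those of HLS. If the node effects have finite rank, as in all of their
simulation designs and their application, the test detects departures
of any order larger than $n^{-3/4}$ in all directions outside a
finite-dimensional space. For smooth node effects of infinite rank it
also attains intermediate boundaries, such as $n^{-7/12}$ for a jump
observed through Brownian node effects.

Our third contribution strengthens Theorem~6 of HLS under its own
hypotheses. The \emph{enhanced envelope test} rejects whenever the
envelope test does, is asymptotically exact in every case of that theorem,
and has the faster rates up to an arbitrarily slowly diverging factor.

Finally, two impossibility results limit further improvement. The exponent
$1-1/r$ cannot be increased even if size is controlled only pointwise.
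In addition, no uniformly valid test attains the intermediate boundaries
in all directions at once. We do not show that our smoothness condition
for infinite rank is the weakest possible.

Several ingredients come from earlier work. Uniform inference on a given
parameter under unknown degeneracy is studied by \citet{menzel},
\citet{ddg}, \citet{leminh}, and \citet{hlsw}. The last paper is closest
to our size result. It obtains exact intervals under two-way clustering
by letting the noise from random matchings dominate the second-order
terms, and the rate $n^{-3/4}$ arises there as the price of exactness
under four moments. We use the same principle with added Gaussian noise,
as in \citet{hsushi}. \citet{harrison} allow given regression contrasts
to converge at different rates, and \citet{ding} derives the null
distribution of a kernel test for network formation models. To our
knowledge, the direction-specific boundary and its adaptive attainment
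are new.

Node effects of known form can be removed by differencing
\citep{graham,jochmans}; here the transformation has to be learned.
Our instruments are related to optimal and regularized instruments
\citep{chamberlain,carrasco}, and the gain from low-variance directions
resembles near-perfect classification of functional data
\citep{delaigle}. Learning a test function on a separate sample follows,
among others, \citet{lundborg}. The lower bound draws on the rare-event
argument of \citet{bahadur}, the duality of \citet{donoho}, and the
tilting used for a scalar mean by \citet{dang}. The enhanced test applies
the power enhancement principle of \citet{fan}.

Section~\ref{sec:setup} describes the model, and
Section~\ref{sec:boundary} derives the boundary. Section~\ref{sec:test}
presents the tests, and Section~\ref{sec:examples} works out examples.
Proofs are in Sections~\ref{app:lower}--\ref{app:enhanced} of the
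supplement.

\section{Model Setup}\label{sec:setup}

\subsection{Undirected dyadic sampling}

Each pair among $n$ nodes carries an observation
$Z_{ij}=Z_{ji}=(Y_{ij},X_{ij})$. The covariates lie in a compact rectangle,
which we rescale to $[0,1]^d$. Variables without subscripts refer to the
dyad $(1,2)$, and $F$ is the law of $X$. We write $\|\cdot\|_s$ for
population $L_s$ norms and $\|\cdot\|_\infty$ for the supremum over
$[0,1]^d$.

\begin{assumption}[Sampling]\label{ass:sampling}
$Z_{ij}=G(U_i,U_j,U_{ij})$ for a measurable map with
$G(u,v,w)=G(v,u,w)$, where $(U_i)$ and $(U_{ij})$ are two independent
i.i.d.\ families.
\end{assumption}

\subsection{Regression model and null hypothesis}

Let $\theta_*$ minimize $E[\{Y-m(X,\theta)\}^2]$ over a finite-dimensional
parameter set $\Theta$. Put $\varepsilon_{ij}=Y_{ij}-m(X_{ij},\theta_*)$,
$g(x)=\partial_\theta m(x,\theta_*)$, and $Q=E[gg^\top]$. The hypothesis is
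\[
 H_0:\quad E[\varepsilon\mid X]=0\quad\text{a.s.}
\]
Fix a level $\alpha\in(0,1)$ and a moment exponent $r>2$, and set
\[
 \tau_n=n^{-(1-1/r)},\qquad \lambda_n=\sqrt n\,\tau_n .
\]
Thus $n\tau_n\to\infty$ and $\lambda_n\to0$.

\begin{assumption}[Regression and moments]\label{ass:moments}
(i) $\Theta$ is compact, and $\theta_*$ is unique and interior.
(ii) $m$ has three continuous derivatives in $\theta$ near $\Theta$,
and $m$ and these derivatives are bounded uniformly in $(x,\theta)$.
(iii) $Q$ is nonsingular and $E|Y|^q<\infty$ for some $q>r$.
\end{assumption}

For $r=4$ these are Assumptions~1 and~2 of HLS. All sample optimizers
below are measurable selections. A \emph{null distribution} is an array
law satisfying both assumptions and $H_0$. A sequence $(P_n)$ of null
distributions is \emph{regular} if $|Y|^r$ is uniformly integrable along
it, $\theta_*(P_n)$ stays away from the boundary of $\Theta$,
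$Q(P_n)^{-1}$ is bounded, and
\[
 \liminf_n\ \inf_{\|\theta-\theta_*(P_n)\|\ge t}
 E_{P_n}[\{m(X,\theta)-m(X,\theta_*(P_n))\}^2]>0
 \quad\text{for every }t>0.
\]
Constant sequences are regular, and regularity places no restriction on
the strength of the node effects. A test is \emph{uniformly valid} if its
rejection probability has upper limit at most $\alpha$ along every regular
sequence. It is \emph{uniformly exact} if the limit is always $\alpha$.

For a null distribution $P$ and bounded $f$, let $P[f]$ be the law obtained
by adding $f(X_{ij})$ to every $Y_{ij}$. A \emph{direction} is a bounded
measurable $f$ that is not almost surely of the form $g^\top\beta$.
As in HLS, the local alternatives are $P[\rho_nf]$ with $0<\rho_n\to0$.
Under these alternatives, $\varepsilon$, $\theta_*$, $g$, and all
population quantities still refer to $P$.

\subsection{Instruments and the envelope test}\label{sec:hls}

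An \emph{instrument} is a bounded measurable function $h$ of $X$. Its node
projection and its adjustment for parameter estimation are
\[
 \psi_h(u)=E[\varepsilon h(X)\mid U_1=u],\qquad
 q_h=h-E[hg]^\top Q^{-1}g .
\]
Let $\ind_x$ be the indicator of the lower orthant with corner $x$.
A null distribution is \emph{degenerate} if $\psi_{q_h}=0$ for every
$h=\ind_x$, and \emph{nondegenerate} otherwise.

Following \citet{stute}, HLS form statistics $T_n^S$,
$S\in\{\mathrm{KS},\mathrm{CvM}\}$, from the residual moments with
instruments $\ind_x$. Their envelope critical value $c_{E,n}^S$ is the
larger of a first-order critical value and an augmented second-order
critical value $c_{A,n}^S$. Their Theorem~6 assumes a fixed null
distribution with $r=4$, their grid condition (Assumption~3), a diverging
number of bootstrap draws, and a limiting distribution function for the
normalized statistic that is continuous and strictly increasing at its
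positive $(1-\alpha)$ quantile. It gives
\begin{equation}\label{eq:hls}
 \begin{aligned}
 P\{T_n^S>c_{E,n}^S\}&\to\alpha&&\text{in the nondegenerate case},\\
 P\{T_n^S>c_{A,n}^S\}&\to\alpha&&\text{in the degenerate case}.
 \end{aligned}
\end{equation}
In the degenerate case the envelope test therefore has asymptotic size at
most $\alpha$, and HLS prove equality for independent dyads.

\section{The Detection Boundary}\label{sec:boundary}

\subsection{Definition and dual form}

We measure the noise of an instrument by
\[
 \cN(h)=n^{-1/2}\bigl\{\|\psi_h\|_2+\|E[gh]\|\bigr\}+\tau_n\|h\|_\infty .
\]
The three terms account for node effects, parameter estimation, and rare
nodes. The largest signal-to-noise ratio for $f$ and the
\emph{detection boundary} are
\begin{equation}\label{eq:boundary}
 \cS(f)=\sup\{E[fh]:E[gh]=0,\ \cN(h)\le1\},\qquad
 \rho_n^*(f)=1/\cS(f).
\end{equation}
For a square-integrable node function $a$, define
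\[
 (\Psi a)(x)=E[\varepsilon a(U_1)\mid X=x],\qquad
 \cM=\{g^\top\beta+\Psi a\}\subset L_1(F),
\]
where $\beta$ and $a$ vary freely. The space $\cM$ collects the first-order
changes in the conditional mean produced by moving the parameter and
reweighting the nodes. Let $\overline\cM$ be its closure in $L_1(F)$.
The node effects have \emph{finite rank} if $\cM$ is finite-dimensional.

\begin{lemma}[Dual form of the boundary]\label{lem:dual}
For every null distribution and bounded $f$,
\begin{equation}\label{eq:dual}
 \cS(f)=\inf_{f=g^\top\beta+\Psi a+w}
 \max\bigl\{\sqrt n\,\|a\|_2,\ \|w\|_1/\tau_n\bigr\}.
\end{equation}
For a direction $f$,
\[
 \begin{cases}
 \rho_n^*(f)\asymp n^{-1/2},&f\in\cM,\\
 \tau_n\ll\rho_n^*(f)\ll n^{-1/2},&f\in\overline\cM\setminus\cM,\\
 \rho_n^*(f)\asymp\tau_n,&f\notin\overline\cM.
 \end{cases}
\]
\end{lemma}

Nondegeneracy says only that $\cM$ is larger than the span of $g$.
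Lemma~\ref{lem:dual} shows that the boundary is smaller than $n^{-1/2}$
in every direction that remains outside $\cM$.

\subsection{Lower bounds}

\begin{theorem}[Undetectable departures]\label{thm:lower}
Let $P$ be a null distribution, and suppose $\|f_n\|_\infty=O(n^{-1/2})$
and $\cS(f_n)\to0$. There is a regular sequence $(P_n')$ such that the
total variation distance between the $n$-node samples from $P_n'$ and
$P[f_n]$ tends to zero. In particular, if $f$ is a direction and
$\rho_n/\rho_n^*(f)\to0$, the power of every uniformly valid test against
$P[\rho_nf]$ has upper limit at most $\alpha$.
\end{theorem}

The theorem applies at every null distribution and needs no density for
the errors. The next result shows that the exponent of $\tau_n$ does not
depend on our requiring uniformity.

\begin{proposition}[Pointwise valid tests]\label{prop:pointwise}
Let $d=1$, $m(x,\theta)=\theta\in[-1,1]$, and $\gamma>1-1/r$. Suppose a
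test is consistent against $P[n^{-\gamma}f]$ for every nondegenerate null
distribution $P$ of finite rank and every direction $f\notin\cM$. Then
there is a fixed null distribution under which its rejection probability
has upper limit one.
\end{proposition}

\section{Inference with Learned Instruments}\label{sec:test}

\subsection{Learning the instruments}

Divide $[0,1]^d$ into $2^{kd}$ congruent cubes, the nested \emph{cells of
level $k$}. A \emph{step function} is constant on the cells of some level.
Let $e_1,e_2,\ldots$ enumerate the step functions with rational values.
Let $\cD_j$ consist of the functions that are polynomials of degree at most
$j$ on each cell of level $j$. We call the elements of $\cD=\bigcup_j\cD_j$
\emph{piecewise polynomials}. The $e_j$ and $\cD_j$ serve as target
directions.

Put $\kappa=\lceil d/2\rceil$, and let $\cH_k$ consist of the functions that
are polynomials of degree less than $\kappa$ on each cell of level $k$.
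We search for instruments in a coarse space $\cH_n'$ and a fine space
$\cH_n''$. These are the largest $\cH_k$ with $2^{kd}\le\log n$ and
$2^{kd}\le n$, respectively.

Partition the nodes into sets $I_1$ and $I_2$ of size
$n_1=\lfloor n/4\rfloor$ and a set $I_0$ of the remaining $n_0$ nodes.
Least squares on the dyads within $I_1\cup I_2$ gives residuals
$\widetilde\varepsilon_{ij}$ and a gradient $\widetilde g$. With $\Pt$
denoting the average over $I_1\times I_2$, estimate $\cN$ by
\[
 \tN(h)=\frac1{\sqrt n}\Bigl[\frac1{n_1}\sum_{i\in I_1}
 \Bigl\{\frac1{n_1}\sum_{j\in I_2}
 \widetilde\varepsilon_{ij}h(X_{ij})\Bigr\}^2\Bigr]^{1/2}
 +\frac{\|\Pt[\widetilde gh]\|}{\sqrt n}+\tau_n\|h\|_\infty .
\]

For each $j$ and each $\cH\in\{\cH_n',\cH_n''\}$, we construct two kinds of
instruments. The first solves the convex program
\begin{equation}\label{eq:program}
 \min\{\tN(h):h\in\cH,\ \|h\|_\infty\le1,\ \Pt[e_jh]\ge1\}.
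\end{equation}
For the second, fix a basis $f_1,\ldots,f_{D_j}$ of $\cD_j$ and map the
compact set $\{h\in\cH:\tN(h)\le1\}$ into $\R^{D_j}$ by
$h\mapsto(\Pt[f_sh])_{s\le D_j}$. Choose elements whose images form a basis
of maximal volume for the span of the image. This is a barycentric spanner
\citep{awerbuch}. Every image point has coordinates in $[-1,1]$ in this
basis, since otherwise an exchange would increase the volume. Hence, for
each $f\in\cD_j$, whenever the right side below is positive, one of the
chosen instruments $\widehat h$ satisfies
\begin{equation}\label{eq:spanner}
 \tN(\widehat h)\le1,\qquad
 |\Pt[f\widehat h]|\ge\frac1{D_j}\sup_{h\in\cH\setminus\{0\}}
 \frac{|\Pt[fh]|}{\tN(h)} .
\end{equation}
If \eqref{eq:program} is infeasible or the spanner has fewer than $D_j$
elements, fill the vacant positions with the constant function one.

\subsection{Multiplier bootstrap}

Let $\Pn$ average over the dyads within $I_0$. Least squares on these dyads
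gives $\widehat\theta$, $\widehat\varepsilon_{ij}$, $\widehat g$, and
$\widehat Q=\Pn[\widehat g\widehat g^\top]$. Using a generalized inverse if
necessary, put
$\widehat q_h=h-\Pn[h\widehat g]^\top\widehat Q^{-1}\widehat g$ and
\begin{gather*}
 \widehat R(h)=\Pn[\widehat\varepsilon h],\qquad
 \widehat\psi_i(h)=\frac1{n_0-1}\sum_{j\in I_0\setminus\{i\}}
 \widehat\varepsilon_{ij}\widehat q_h(X_{ij}),\\
 \widehat s(h)^2=\frac4{n_0^2}\sum_{i\in I_0}\widehat\psi_i(h)^2+\tau_n^2 .
\end{gather*}

\begin{algorithm}[Learned-instrument test]\label{alg:test}
Let $J_n\to\infty$ and $B\to\infty$ at any rates.
\begin{enumerate}[leftmargin=*]
\item For $j=1,\ldots,J_n$ in turn, list both kinds of instruments from both
spaces. Rescale each to have supremum norm one, and call the list
$h_1,\ldots,h_{L_n}$.
\item Draw $\zeta\sim N(0,1)$ independently of the data and compute
\[
 t_l=\frac{\widehat R(h_l)+\tau_n\zeta}{\widehat s(h_l)},\qquad
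 W_n=\max_{l\le L_n}l^{-2}|t_l| .
\]
\item Generate $B$ copies of $W_n^*=\max_{l\le L_n}l^{-2}|t_l^*|$, where
\[
 t_l^*=\frac{2n_0^{-1}\sum_{i\in I_0}\xi_i\widehat\psi_i(h_l)+\tau_n\zeta^*}
 {\widehat s(h_l)}
\]
and $\xi_i,\zeta^*$ are new independent standard normal variables in each copy.
\item Reject if the fraction of copies with $W_n^*\ge W_n$ is at most $\alpha$.
\end{enumerate}
\end{algorithm}

The learned moments are nearly degenerate by design. The noise
$\tau_n\zeta$ dominates their non-Gaussian terms, which have order $n^{-1}$.
By Theorem~\ref{thm:lower}, signals of smaller order than this noise are
undetectable by any uniformly valid test.

\subsection{Validity and power}

\begin{theorem}[Uniform exactness]\label{thm:size}
Along every regular sequence, $W_n=O_p(1)$ and the rejection probability of
Algorithm~\ref{alg:test} tends to $\alpha$.
\end{theorem}

\begin{theorem}[Power under arbitrary node effects]\label{thm:general}
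Algorithm~\ref{alg:test} is consistent against every fixed alternative
satisfying Assumptions~\ref{ass:sampling} and~\ref{ass:moments}. For every
null distribution $P$ and direction $f$, it is consistent against
$P[\rho_nf]$ if $\sqrt n\rho_n\to\infty$. If $f\notin\overline\cM$ or
$f\in\cD\setminus\cM$, then $\liminf_n\sqrt n\rho_n>0$ suffices.
\end{theorem}

The last statement gives power one at the scale where the envelope test has
the power of a finite Gaussian shift. To reach the boundary when the rank is
infinite, we need the fine space to approximate the node effects.

\begin{assumption}[Smooth node effects]\label{ass:smooth}
(i) Given $U_1=u$, $X$ has a Lebesgue density $p(x\mid u)$ that is bounded
uniformly in $(x,u)$.
(ii) The marginal density $p_X$ and the gradient $g$ have $\kappa$
continuous derivatives on $[0,1]^d$.
(iii) The functions $\phi_u(x)=E[\varepsilon\mid U_1=u,X=x]\,p(x\mid u)$
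satisfy
\[
 E\Bigl[\inf_{h\in\cH_k}\Bigl(\int|\phi_{U_1}-h|\,dx\Bigr)^2\Bigr]=O(2^{-kd}).
\]
\end{assumption}

Part (iii) asks for smoothness of order $d/2$. For $d=1$ it allows Brownian
paths, as well as paths whose total variation has a finite second moment.

\begin{theorem}[Attainment of the boundary]\label{thm:power}
Let $P$ be a null distribution and $f$ a direction, and suppose
$\rho_n/\rho_n^*(f)\to\infty$. Algorithm~\ref{alg:test} is consistent against
$P[\rho_nf]$ in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $f\in\cM$;
\item some step function $h$ has $E[gh]=0$, $\psi_h=0$, and $E[fh]\ne0$;
\item Assumption~\ref{ass:smooth} holds and $f\notin\overline\cM$;
\item Assumption~\ref{ass:smooth} holds and $f\in\cD$.
\end{enumerate}
If the node effects have finite rank, every direction satisfies (a) or (b).
\end{theorem}

In these cases, Theorems~\ref{thm:lower}, \ref{thm:size}, and~\ref{thm:power}
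identify the optimal rate with no logarithmic gap. The test uses no knowledge
of $P$, $f$, or the case that applies. Under Assumption~\ref{ass:smooth},
the only directions left out are those in $\overline\cM\setminus\cM$ that are
not piecewise polynomials. Some restriction on these directions is unavoidable.

\begin{proposition}[Limit to adaptation]\label{prop:adapt}
There are a model, a null distribution $P$ satisfying
Assumption~\ref{ass:smooth}, and a sequence $\rho_n$ with the following
property. For every uniformly valid test, some direction $f$ has
$\rho_n/\rho_n^*(f)\to\infty$ at a polynomial rate, while the power against
$P[\rho_nf]$ has lower limit at most $\alpha$.
\end{proposition}

\subsection{Enhanced envelope inference}

Under independent dyads, the envelope test has nontrivial power at the scale
$n^{-1}=o(\tau_n)$ (HLS, Theorem~4 and Section~4.4). By
Theorem~\ref{thm:lower}, neither it nor any test that dominates it is
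uniformly valid. If pointwise validity is the goal, all of its power can be kept.

Let $\ell_n\to\infty$ arbitrarily slowly, with $\ell_n\le\log n$. Define
\[
 \widehat v_n=\int_{[0,2]^d}\frac1{n_0}\sum_{i\in I_0}
 \widehat\psi_i(\ind_x)^2\,dx,\qquad
 \widetilde c_n^S=
 \begin{cases}c_{A,n}^S,&\widehat v_n\le n^{-1/2},\\
 c_{E,n}^S,&\widehat v_n>n^{-1/2}.\end{cases}
\]
The enhanced envelope test rejects if $T_n^S>\widetilde c_n^S$ or
$W_n>\ell_n$. The first rule is a standard pretest for degeneracy, and the
second supplies the additional power.

\begin{theorem}[Enhanced envelope test]\label{thm:enhanced}
Let $r=4$ and $S\in\{\mathrm{KS},\mathrm{CvM}\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The enhanced test rejects whenever the envelope test does.
\item Under the hypotheses of Theorem~6 of HLS, stated in
Section~\ref{sec:hls}, its rejection probability tends to $\alpha$ in the
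nondegenerate case and in every degenerate case.
\item In cases (a)--(d) of Theorem~\ref{thm:power}, it is consistent against
$P[\rho_nf]$ whenever $\rho_n/\{\ell_n\rho_n^*(f)\}\to\infty$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:compare} compares the three tests.

\begin{table}[ht]
\centering\small
\caption{Size, and detection rates under finite rank, for $r=4$}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
&Envelope&Algorithm~\ref{alg:test}&Enhanced\\
\midrule
Size: nondegenerate or independent dyads&$\alpha$&$\alpha$&$\alpha$\\
Size: other degenerate cases&$\le\alpha$&$\alpha$&$\alpha$\\
Uniformly exact&No&Yes&No\\
\midrule
Rate: nondegenerate, $f\in\cM$&$n^{-1/2}$&$n^{-1/2}$&$n^{-1/2}$\\
Rate: nondegenerate, $f\notin\cM$&$n^{-1/2}$&$n^{-3/4}$&$\ell_nn^{-3/4}$\\
Rate: independent dyads&$n^{-1}$&$n^{-3/4}$&$n^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}

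\subsection{Discrete covariates}

If $X$ has finite support, the rank is finite whatever the dependence, so
the boundary is attained in every direction. In the nondegenerate weak
Gaussian design of HLS, both $\varepsilon$ and $g$ vanish at the support
point $X=-1$, and hence so does every element of $\cM$. The departure $X^2$
that they study at the scale $n^{-1/2}$ is therefore outside $\cM$, and its
boundary is of order $\tau_n$. That design is bounded, so any $r$ may be used.

\subsection{Node-level covariates}

Let $X_{ij}=(\min\{V_i,V_j\},\max\{V_i,V_j\})$ and
$\varepsilon_{ij}=A_i+A_j+v_{ij}$. The variables $V_i\in[0,1]$, $A_i$, and
$v_{ij}$ are independent, the last two are centered, and $EA_i^2>0$. Then
$\cM$ is spanned by $g$ and the square-integrable additive functions
$c(V_1)+c(V_2)$, so its dimension can be infinite.

Let $\mathsf C$ center a symmetric function of $(V_1,V_2)$ in both arguments.
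It preserves step functions, and $\psi_{\mathsf Ch}=0$. If case (b) fails for
$f$, then $E[f\,\mathsf Ch]=0$ for every step function with
$E[g\,\mathsf Ch]=0$. It follows that $\mathsf C(f-g^\top\beta)=0$ for some
$\beta$, and so $f\in\cM$. Every direction is again covered. Departures
outside $\cM$ are detected at the rate $\tau_n$, although the test is not told
that the node effects are additive.

\subsection{An intermediate rate}

Let $m(x,\theta)=\theta$ and
$\varepsilon_{ij}=A_i(X_{ij})+A_j(X_{ij})$, with independent standard Brownian
motions $A_i$ and independent uniform covariates. Assumption~\ref{ass:smooth}
holds with $\phi_{U_i}=A_i$. Take the step function $f=\ind\{x\ge1/2\}$.

For $h$ with $Eh=0$ and $\|h\|_\infty=1$, put $H(x)=\int_x^1h$. Then
$\|\psi_h\|_2^2=\int H^2$ and $E[fh]=H(1/2)$. If $H(1/2)=t\in(0,1/2]$, then
$\int H^2\ge2t^3/3$, with equality for a tent function. Thus
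\[
 \cS(f)=\sup_{0<t\le1/2}\frac t{\{2t^3/(3n)\}^{1/2}+\tau_n}
 \asymp(n/\tau_n)^{1/3}.
\]
For $r=4$ the boundary is $n^{-7/12}$, and case (d) shows that it is attained.

\section{Conclusion}

How small a misspecification can be detected in a dyadic regression depends
on how well the node effects can imitate it. Learned instruments attain the
resulting boundary in the cases of Theorem~\ref{thm:power} while keeping
uniformly exact size. Combined with the envelope test, they add power without
removing any rejection. The results are asymptotic. We have not optimized
the sample split, the weights, or the scale of the added noise, and we make no
claim about finite-sample performance.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\large\textbf{Supplementary Materials}\end{center}

Section~\ref{app:lower} treats duality and the lower bounds, and
Section~\ref{app:size} proves uniform exactness. Section~\ref{app:power}
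analyzes the learned instruments, and Section~\ref{app:enhanced} treats the
enhanced test. Positive constants $c$ and $C$ do not depend on $n$ and may
change between occurrences. Matrix norms are operator norms. Population
quantities evaluated at a learned instrument hold that instrument fixed.

\section{Duality and Lower Bounds}\label{app:lower}

\subsection{The dual form}

Iterated expectations give $E[h\,\Psi a]=E[a\psi_h]$. Hence an instrument
annihilates $\cM$ if and only if $E[gh]=0$ and $\psi_h=0$.

\begin{lemma}[Step instruments]\label{lem:step}
Let $f\notin\cM$ be bounded. For every $A>0$ there is a step function $h$ with
$E[gh]=0$ and $E[fh]>A\|\psi_h\|_2$. Under finite rank, $h$ can be chosen with
$\psi_h=0$.
\end{lemma}

\begin{proof}
We use two facts. An element of $L_1(F)$ orthogonal to all step functions is
zero. A linear functional that vanishes on the common kernel of finitely many
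others is a linear combination of them.

If the first claim fails, $|E[fh]|\le A\|\psi_h\|_2$ for all step functions
with $E[gh]=0$. The map $\psi_h\mapsto E[fh]$ is then well defined and bounded.
The Riesz theorem gives $a$ such that $E[(f-\Psi a)h]=0$ for all these $h$.
By the two facts, $f-\Psi a=g^\top\beta$, a contradiction.

Under finite rank, apply the two facts to a basis of $\cM$. If every step
function annihilating $\cM$ also annihilated $f$, we would have $f\in\cM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
If $f=g^\top\beta+\Psi a+w$ and $E[gh]=0$, then
$E[fh]\le\|a\|_2\|\psi_h\|_2+\|w\|_1\|h\|_\infty$. This proves
``$\le$'' in \eqref{eq:dual}. Conversely, let $t>\cS(f)$ and
\[
 \mathcal C=\{g^\top\beta+\Psi a+w:\|a\|_2\le t/\sqrt n,\ \|w\|_1\le t\tau_n\}.
\]
This set is convex and has nonempty interior in $L_1(F)$. If
$f\notin\mathcal C$, the Hahn-Banach theorem gives a nonzero
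$h\in L_\infty(F)$ with $E[fh]\ge\sup_{v\in\mathcal C}E[vh]$. Choose a version
whose supremum norm equals its essential supremum norm. Since $\beta$ is
unrestricted, $E[gh]=0$, and the supremum over $\mathcal C$ equals
$t\cN(h)>0$. This contradicts $t>\cS(f)$, so \eqref{eq:dual} holds.

For a direction $f$, the instrument $q_f$ gives $\cS(f)\ge c\sqrt n$, and the
decomposition $w=f$ gives $\cS(f)\le C/\tau_n$. By \eqref{eq:dual},
$\cS(f)=O(\sqrt n)$ on $\cM$ and $\cS(f)=o(1/\tau_n)$ on $\overline\cM$.
Outside $\cM$, Lemma~\ref{lem:step} and $\lambda_n\to0$ give
$\cS(f)/\sqrt n\to\infty$. Outside $\overline\cM$, the Hahn-Banach theorem
gives an instrument $h^\circ$ with
\begin{equation}\label{eq:annihilator}
 E[gh^\circ]=0,\qquad\psi_{h^\circ}=0,\qquad E[fh^\circ]>0,
\end{equation}
so that $\cS(f)\ge c/\tau_n$.
\end{proof}

\subsection{Construction of a nearby null}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
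\emph{(i) Moving the parameter.}
By \eqref{eq:dual}, $f_n=g^\top\beta_n+\Psi a_n+w_n$ with
$n\|a_n\|_2^2\to0$ and $\|w_n\|_1=o(\tau_n)$. Multiplying by $g$ and taking
expectations gives $\beta_n=O(n^{-1/2})$. Put $\theta_n=\theta_*+\beta_n$.
Under $P[f_n]$ we have $Y-m(X,\theta_n)=\varepsilon+\Delta_n(X)$, where
\[
 \|\Delta_n\|_\infty=O(n^{-1/2}),\qquad
 \|\Delta_n-\Psi a_n\|_1\le\|w_n\|_1+C/n=o(\tau_n).
\]

\emph{(ii) Reweighting the nodes.}
Let $\bar a_n$ be $a_n\ind\{|a_n|\le1/2\}$ minus its mean. Since $\Psi$
vanishes on constants, H\"older's inequality gives
\[
 \|\Psi a_n-\Psi\bar a_n\|_1
 \le\|\varepsilon\|_r\,\|a_n\ind\{|a_n|>1/2\}\|_{r/(r-1)}
 \le C(\|a_n\|_2^2)^{1-1/r}=o(\tau_n).
\]
Draw the node variables with density $\Lambda=1-\bar a_n/2\in[1/2,3/2]$
relative to their original law. The expectation of
$\{Y-m(X,\theta_n)\}h(X)$ becomes $E[v_nh]$, where all expectations are under
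the original law and
\begin{align*}
 v_n&=E[(\varepsilon+\Delta_n)\Lambda(U_1)\Lambda(U_2)\mid X]\\
 &=\Delta_n-\Psi\bar a_n
 +\tfrac14E[\varepsilon\bar a_n(U_1)\bar a_n(U_2)\mid X]
 +\Delta_nE[\Lambda(U_1)\Lambda(U_2)-1\mid X].
\end{align*}
The second line uses $H_0$ and the symmetry of $G$. The last two terms have
$L_1$ norms at most $\|\varepsilon\|_2\|a_n\|_2^2$ and
$C\|\Delta_n\|_\infty\|a_n\|_2$, both $o(1/n)$. Hence
$\|v_n\|_1\le\epsilon_n\tau_n$ for some positive $\epsilon_n\to0$.

\emph{(iii) Adding rare nodes.}
If $\|v_n\|_1=0$, skip this step. Otherwise mark each node independently with
probability $\epsilon_n/n$. A dyad has a marked endpoint with probability
$\pi_n\in[\epsilon_n/n,2\epsilon_n/n]$. For each such dyad, draw a new
covariate from $|v_n|\,dF/\|v_n\|_1$ and set
\[
 Y=m(X,\theta_n)-y_n\operatorname{sign}v_n(X),\qquad
 y_n=(1-\pi_n)\|v_n\|_1/\pi_n\le n^{1/r}.
\]
Call the resulting law $P_n'$. It satisfies Assumption~\ref{ass:sampling}, and
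for every instrument $h$,
\[
 E_{P_n'}[\{Y-m(X,\theta_n)\}h(X)]
 =(1-\pi_n)E[v_nh]-\pi_ny_nE[v_nh]/\|v_n\|_1=0 .
\]

\emph{(iv) Regularity and distance.}
Unmarked dyads have latent density at most $9/4$ relative to the original law
and satisfy $|Y|\le|\varepsilon|+C$. Marked dyads are bounded and contribute
at most $\pi_n(y_n+C)^r\to0$ to the $r$th moment. Thus each $P_n'$ has $q$
moments and $|Y|^r$ is uniformly integrable.

For large $n$, the covariate law under $P_n'$ is at least $F/8$. Since $Q$ is
nonsingular, $\theta\mapsto m(\cdot,\theta)\in L_2(F)$ is injective near
$\theta_*$. Outside any neighborhood of $\theta_*$ it stays away from
$m(\cdot,\theta_*)$. As $\theta_n\to\theta_*$, it follows that $\theta_n$ is
eventually the unique minimizer under $P_n'$ and that $(P_n')$ is regular.

Reweighting $n$ nodes has chi-squared divergence
$(1+\|\bar a_n\|_2^2/4)^n-1\to0$. The sample contains a marked node with
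probability at most $\epsilon_n$. This proves the claim on total variation.
The last assertion follows because $\rho_n^*(f)=O(n^{-1/2})$.
\end{proof}

\subsection{Two limits on improvement}

In both proofs, $d=1$, $m(x,\theta)=\theta\in[-1,1]$, the $X_{ij}$ are uniform,
and all primitive variables are independent.

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Choose $q>r$ with $1-1/q<\gamma$. Let $\chi_0,\chi_1,\ldots$ be the centered
Rademacher functions, which are orthonormal and take values $\pm1$. Let
$P^{(k)}$ be the law of the array with
\[
 Y_{ij}=v_{ij}+\sum_{l=0}^k(A_{il}+A_{jl})\chi_l(X_{ij}).
\]
Here $v_{ij}$ and $A_{i0}$ are standard normal. For $l\ge1$,
$A_{il}=N_l^{-\gamma}(1-\delta_{il}/\pi_l)/2$, where $\delta_{il}$ is Bernoulli
with mean $\pi_l=2^{-l}/N_l$. Each $P^{(k)}$ is a nondegenerate null
distribution whose space $\cM$ is spanned by $1,\chi_0,\ldots,\chi_k$.

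Starting from $N_0=1$, choose $N_k>N_{k-1}$ so large that two conditions hold.
First, with $N_k$ nodes the test rejects under
$P^{(k-1)}[N_k^{-\gamma}\chi_k]$ with probability at least $1-2^{-k}$. Second,
$\|A_{1k}\|_q\le2^{-k}/N_{k-1}$. The latter is possible because
$\|A_{1k}\|_q\le2^kN_k^{1-1/q-\gamma}$. The infinite series converges in $L_q$
and defines a null distribution $P^{(\infty)}$.

Consider $N_k$ nodes. Unless some $\delta_{ik}$ equals one, an event of
probability at most $2^{-k}$, the sample from $P^{(k)}$ coincides with one from
$P^{(k-1)}[N_k^{-\gamma}\chi_k]$. Given all variables except $(v_{ij})$, the
terms with $l>k$ shift a standard Gaussian vector. The expected Euclidean norm
of the shift is at most $2N_k\sum_{l>k}\|A_{1l}\|_2\le2^{1-k}$, so these terms
contribute at most $2^{-k}$ in total variation. The rejection probability under
$P^{(\infty)}$ is therefore at least $1-3\cdot2^{-k}$.
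\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
Let $\chi_{kl}$, $k\ge0$, $0\le l<2^k$, be the Haar functions scaled to have
supremum norm one. With standard normal $\xi_{ikl}$ and signs $\omega_{kl}$, put
\[
 A_i=\sum_{k,l}2^{-k}\xi_{ikl}\chi_{kl},\qquad
 f_\omega=\sum_{k,l}2^{-k}\omega_{kl}\chi_{kl}.
\]
The null distribution $P$ with $Y_{ij}=A_i(X_{ij})+A_j(X_{ij})$ satisfies
Assumption~\ref{ass:smooth}. The instrument $h=\sum_l\omega_{kl}\chi_{kl}$ has
$Eh=0$, $\|h\|_\infty=1$, $E[f_\omega h]=2^{-k}$, and
$\|\psi_h\|_2=2^{-3k/2}$. Choosing $2^{-3k/2}\asymp\lambda_n$ gives
$\rho_n^*(f_\omega)\le Cn^{-1/2}\lambda_n^{1/3}$. For
$\rho_n=n^{-1/2}\lambda_n^{1/4}$ we thus have
$\rho_n/\rho_n^*(f_\omega)\ge c\lambda_n^{-1/12}$ for all $\omega$.

Choose $k_n$ with $2^{k_n}\asymp\lambda_n^{-7/8}$, and let $f_\omega^+$ be the
part of $f_\omega$ with $k\ge k_n$. Then
$\|\rho_nf_\omega^+\|_\infty\le C\tau_n\lambda_n^{1/8}$.
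Theorem~\ref{thm:lower} applies along every sequence of sign patterns, so the
power against $P[\rho_nf_\omega^+]$ is at most $\alpha+o(1)$ uniformly in $\omega$.

Adding the remaining levels amounts to shifting every $\xi_{ikl}$ with $k<k_n$
by $\rho_n\omega_{kl}/2$. For independent uniform signs, the chi-squared
divergence of this mixture of shifts from the unshifted law is at most
\[
 \{\cosh(n\rho_n^2/4)\}^{2^{k_n}}-1\le\exp(C\lambda_n^{1/8})-1\to0 .
\]
The power against $P[\rho_nf_\omega]$, averaged over $\omega$, is therefore at
most $\alpha+o(1)$. By Fatou's lemma its lower limit is at most $\alpha$ for
some $\omega$.
\end{proof}

\section{Estimation Effects and Uniform Exactness}\label{app:size}

\subsection{Expansion for an arbitrary instrument}

Sums over $i$ in this section run over $I_0$. For a square-integrable
$\varphi(Z)$, put $\varphi_1(u)=E[\varphi\mid U_1=u]-E\varphi$. The variables
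$\varphi(Z_{ij})-E\varphi-\varphi_1(U_i)-\varphi_1(U_j)$ are uncorrelated across
dyads, so
\begin{equation}\label{eq:variance}
 \|\Pn\varphi-E\varphi\|_2\le\frac{C\|\varphi\|_2}{\sqrt n},\qquad
 \Bigl\|\Pn\varphi-E\varphi-\frac2{n_0}\sum_i\varphi_1(U_i)\Bigr\|_2
 \le\frac{C\|\varphi\|_2}n .
\end{equation}

\begin{lemma}[Expansion]\label{lem:expansion}
Let the data follow $P_n[\rho_nf]$, where $(P_n)$ is regular, $f$ is bounded,
and $0\le\rho_n\to0$. Put $\gamma_n=n^{-1/2}+\rho_n$. The least-squares
estimators on both subsamples differ from $\theta_*$ by $O_p(\gamma_n)$. There
are $\Xi_n=O_p(1)$, free of $h$ and possibly infinite with vanishing
probability, and $\eta_n(h)>0$ with $E\eta_n(h)^2\le1$, such that for
$\|h\|_\infty\le1$,
\begin{align}
 \Bigl|\widehat R(h)-\frac2{n_0}\sum_i\psi_{q_h}(U_i)-\rho_nE[fq_h]\Bigr|
 &\le\Xi_n\eta_n(h)\gamma_n^2,\label{eq:numerator}\\
 \Bigl[\frac4{n_0^2}\sum_i\{\widehat\psi_i(h)-\psi_{q_h}(U_i)\}^2\Bigr]^{1/2}
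 &\le\Xi_n\eta_n(h)\gamma_n/\sqrt n .\label{eq:denominator}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:variance}, the sample criterion at $\theta$ minus its value at
$\theta_*$ equals $E[\{m(X,\theta)-m(X,\theta_*)\}^2]+o_p(1)$. It is Lipschitz
in $\theta$ with constant $O_p(1)$, so the approximation is uniform. Regularity
gives $\delta=\widehat\theta-\theta_*\to_p0$. With probability tending to one,
$\Pn[\widehat g\widehat\varepsilon]=0$ and, uniformly in the covariates,
\[
 \widehat\varepsilon=\varepsilon+\rho_nf-g^\top\delta+O(\|\delta\|^2),\qquad
 \widehat g=g+H\delta+O(\|\delta\|^2),
\]
where $H$ is the Hessian of $m$ at $\theta_*$. Since
$\Pn[\varepsilon H]=O_p(n^{-1/2})$,
\[
 O_p(\gamma_n)-\{Q+o_p(1)\}\delta=\Pn[g\widehat\varepsilon]
 =-\Pn[(\widehat g-g)\widehat\varepsilon]
 =O_p(\gamma_n\|\delta\|+\|\delta\|^2).
\]
Thus $\delta=O_p(\gamma_n)$ and $\Pn[g\widehat\varepsilon]=O_p(\gamma_n^2)$.
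The same argument applies to $I_1\cup I_2$. It follows that
\[
 \widehat R(h)=\Pn[\varepsilon q_h]+\rho_n\Pn[fq_h]
 -\Pn[gq_h]^\top\delta+O_p(\gamma_n^2),
\]
with a remainder bound free of $h$. Now $\|q_h\|_\infty\le C$,
$E[\varepsilon q_h]=0$, and $E[gq_h]=0$. Applying \eqref{eq:variance} to the
three averages gives \eqref{eq:numerator}.

Next, $\widehat Q^{-1}-Q^{-1}=O_p(\gamma_n)$. Hence, with a factor $O_p(1)$
free of $h$ and of the dyad,
\[
 |\widehat\varepsilon\,\widehat q_h-\varepsilon q_h|
 \le O_p(1)\,(1+|\varepsilon|)\bigl\{\gamma_n+\|\Pn[gh]-E[gh]\|\bigr\}.
\]
By Jensen's inequality, the root mean square of the node averages of this
difference obeys the same bound, with $1+|\varepsilon|$ replaced by
$\{\Pn(1+|\varepsilon|)^2\}^{1/2}=O_p(1)$. Given $U_i$, the dyads containing
$i$ are i.i.d. The node average of $\varepsilon q_h$ therefore differs from
$\psi_{q_h}(U_i)$ by at most $C/\sqrt n$ in $L_2$. Together with
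\eqref{eq:variance}, this gives \eqref{eq:denominator}. For $\eta_n(h)$, take
a small constant times one plus the sum of the normalized magnitudes of the
terms that depend on $h$.
\end{proof}

\subsection{Bootstrap validity}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The instruments are independent of the dyads within $I_0$. It suffices to prove
the claims for an arbitrary sequence of deterministic lists with
$\|h_l\|_\infty=1$ and $L_n\to\infty$, since they then hold uniformly over lists.
Put
\[
 s_l^2=\frac4{n_0}\|\psi_{q_{h_l}}\|_2^2+\tau_n^2,\qquad
 V_{il}=\frac{2\psi_{q_{h_l}}(U_i)}{n_0s_l},\qquad u_l=\frac{\tau_n}{s_l}.
\]
Then $EV_{il}=0$ and $\sum_iEV_{il}^2=1-u_l^2$.

\emph{(i) A Lindeberg bound.}
Let $\sigma_i^2=E[\varepsilon_{ij}^2\mid U_i]$. Jensen's inequality shows that
$\sigma_i^r$ is uniformly integrable. Since $|V_{il}|\le Cu_ln^{-1/r}\sigma_i$,
for every $t>0$ and uniformly in $l$,
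\begin{equation}\label{eq:lindeberg}
 \sum_iE[V_{il}^2\ind\{|V_{il}|>tu_l\}]
 \le Cu_l^2t^{2-r}E[\sigma_1^r\ind\{\sigma_1>ctn^{1/r}\}]=u_l^2\,o(1).
\end{equation}

\emph{(ii) Finitely many instruments.}
Every subsequence has a further subsequence along which
$\sum_iE[V_{il}V_{il'}]+u_lu_{l'}$ converges for all $l,l'$. Work along it, and
let $(\mathbb G_l)$ be a centered Gaussian sequence with the limiting
covariances. Its variances equal one. By \eqref{eq:lindeberg}, the variables
$\sum_iV_{il}+u_l\zeta$ converge jointly to $\mathbb G_l$, and
$\sum_i(V_{il}V_{il'}-E[V_{il}V_{il'}])\to_p0$. The errors in
Lemma~\ref{lem:expansion} are $O_p(1/n)=o_p(s_l)$. Hence
$\widehat s(h_l)/s_l\to_p1$, and for fixed $L$ the vector $(t_l)_{l\le L}$
converges to $(\mathbb G_l)_{l\le L}$. The conditional covariance matrix of the
Gaussian vector $(t_l^*)_{l\le L}$ has the same limit in probability.

\emph{(iii) The remaining instruments.}
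The event $\mathcal E_n=\{\Xi_n\le n\tau_n\}$ has probability tending to one.
On it, with $\eta_l=\eta_n(h_l)$,
\[
 \frac{|\widehat R(h_l)+\tau_n\zeta|}{s_l}
 \le\Bigl|\sum_iV_{il}+u_l\zeta\Bigr|+\eta_l,\qquad
 \frac{\widehat s(h_l)}{s_l}\ge
 \max\Bigl\{u_l,\Bigl(\sum_iV_{il}^2\Bigr)^{1/2}-u_l\eta_l\Bigr\}.
\]
The right side of the first bound has second moment at most four. Suppose
$u_l\le1/4$ and $n$ is large. By \eqref{eq:lindeberg},
$\sum_iV_{il}^2\ind\{|V_{il}|\le u_l\}$ has mean at least $1/2$, and its
variance is at most $u_l^2$. Each of the events $\{\sum_iV_{il}^2<1/4\}$ and
$\{u_l\eta_l>1/4\}$ therefore has probability at most $16u_l^2$. For
$y\le1/4$, the event $\widehat s(h_l)<ys_l$ requires $u_l<y$. Consequently
$P\{\mathcal E_n,\widehat s(h_l)<ys_l\}\le32y^2$, a bound that is trivial for
$y>1/4$. Taking $y=x^{-1/2}$ gives $P\{\mathcal E_n,|t_l|>x\}\le36/x$, and so
\[
 P\Bigl\{\mathcal E_n,\ \max_{l>L}l^{-2}|t_l|>x\Bigr\}
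 \le\frac{36}x\sum_{l>L}l^{-2}.
\]
With $L=0$ this proves $W_n=O_p(1)$. The same bound holds conditionally for the
standard normal variables $t_l^*$.

\emph{(iv) Conclusion.}
By (ii) and (iii), $W_n$ converges in law to $W=\sup_ll^{-2}|\mathbb G_l|$, and
so does $W_n^*$ conditionally in probability. Since $l^{-2}\mathbb G_l\to0$
almost surely, the supremum is attained. Thus
$P\{W=x\}\le\sum_lP\{|\mathbb G_l|=l^2x\}=0$, and the distribution function
$F_W$ is continuous. By P\'olya's theorem and $B\to\infty$, the fraction in
step~4 of the algorithm is $1-F_W(W_n)+o_p(1)$. Its limit is uniform on $[0,1]$.
\end{proof}

\section{Learned Instruments and Power}\label{app:power}

\subsection{Estimation of the noise norm}

We use two consequences of \citet[Theorems~1.1 and~1.5]{tropp}. First, consider
$N$ i.i.d.\ positive semidefinite $D\times D$ matrices with mean $I$ and norm
at most $R$. All eigenvalues of their average lie in $[1/2,2]$ except with
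probability at most $2De^{-N/(8R)}$. Second, for fixed $D_1\times D_2$ matrices
$M_j$ and independent uniform signs $\omega_j$,
\[
 P\Bigl\{\Bigl\|\sum_j\omega_jM_j\Bigr\|\ge t\Bigr\}
 \le(D_1+D_2)\exp\Bigl(-\frac{t^2}{2\sum_j\|M_j\|^2}\Bigr).
\]
For independent random matrices, integration and symmetrization then give
\begin{equation}\label{eq:matrix}
 E\Bigl\|\sum_j(M_j-EM_j)\Bigr\|^2
 \le8\log\{e(D_1+D_2)\}\sum_jE\|M_j\|^2 .
\end{equation}

In the rest of this section, $\cH$ denotes $\cH_n'$, or $\cH_n''$ when
Assumption~\ref{ass:smooth} holds.

\begin{lemma}[Uniform comparison]\label{lem:learning}
(i) For every bounded $e$, whether or not $H_0$ holds,
\[
 \sup_{h\in\cH,\ \|h\|_\infty\le1}|\Pt[eh]-E[eh]|=o_p(\lambda_n).
\]
(ii) Under $P[\rho_nf]$ with $\sqrt n\rho_n\le\log^2n$, with probability
tending to one, $c\,\cN(h)\le\tN(h)\le C\cN(h)$ for all $h\in\cH$.
\end{lemma}

\begin{proof}
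Let $K\le n$ be the number of cells. For either space and large $n$, every
cell $J$ has $P\{X\in J\mid U_1\}\le(\log n)/K$. Let $b$ be the vector of a
Lebesgue-orthonormal basis of $\cH$, whose dimension is at most $Cn$. Write
$h=z^\top b$, so that $\|z\|\le\|h\|_\infty$. Equivalence of norms on
polynomials of fixed degree gives $\sup_Jh^2\le CK\int_Jh^2$. Hence
$\|b(x)\|^2\le CK$ and $E[h^2\mid U_1]\le C\|z\|^2\log n$. By the
Cauchy-Schwarz inequality, for every square-integrable variable $V$,
\begin{equation}\label{eq:feature}
 \|E[Vb(X)\mid U_1]\|^2\le C\log n\;E[V^2\mid U_1].
\end{equation}
Separating identical dyads from dyads that share one node,
\[
 E\|\Pt[eb]-E[eb]\|^2
 \le\frac2{n_1}E\|E[eb\mid U_1]\|^2+\frac{E\|eb\|^2}{n_1^2}
 \le\frac{C\log n}n=o(\lambda_n^2).
\]
This proves (i). We prove (ii) in two steps.

\emph{From row averages to node projections.}
For $j\in I_2$, let $M_j$ have rows $\varepsilon_{ij}b(X_{ij})^\top$,
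$i\in I_1$. Given $(U_i)_{i\in I_1}$, these matrices are independent. Their
common mean $\overline M$ has rows $\Phi_i^\top$, where
$\Phi_i=E[\varepsilon_{ij}b(X_{ij})\mid U_i]$ and $z^\top\Phi_i=\psi_h(U_i)$.
Let $\nu_j$ be the largest number of points $X_{ij}$, $i\in I_1$, in one cell.
Then
\[
 \|M_j\|^2\le CK\nu_j\max_{i\in I_1}\varepsilon_{ij}^2 .
\]
Given $U_j$, each cell count is binomial with mean at most
$\mu=n(\log n)/K\ge\log n$. Thus $Ee^{\nu_j}\le Ke^{(e-1)\mu}\le e^{3\mu}$ and
$\|\nu_j\|_{q/(q-2)}\le C\mu$. Also
$\|\max_i\varepsilon_{ij}^2\|_{q/2}\le Cn^{2/q}$. H\"older's inequality gives
$E\|M_j\|^2\le Cn^{1+2/q}\log n$. Applying \eqref{eq:matrix} conditionally and
using $q>r$,
\[
 \frac1{n_1}E\Bigl\|\frac1{n_1}\sum_{j\in I_2}M_j-\overline M\Bigr\|^2
 \le Cn^{2/q-1}\log^2n=o(\lambda_n^2).
\]
By Lemma~\ref{lem:expansion}, $\widetilde\varepsilon-\varepsilon$ and
$\widetilde g-g$ are uniformly $O_p(\gamma_n)=o_p(\lambda_n)$. Combining these
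bounds with (i) yields, uniformly over $\cH$,
\begin{equation}\label{eq:rows}
 \sqrt n\,\tN(h)=\Bigl\{\frac1{n_1}\sum_{i\in I_1}\psi_h(U_i)^2\Bigr\}^{1/2}
 +\|E[gh]\|+\{1+o_p(1)\}\lambda_n\|h\|_\infty .
\end{equation}

\emph{From sampled nodes to the population.}
Put $\bar\Phi_i=\Phi_i\ind\{\sigma_i\le n^{1/q}\}$, where again
$\sigma_i^2=E[\varepsilon_{ij}^2\mid U_i]$. Since $E\sigma_1^q<\infty$, no node
is truncated with probability tending to one. Truncation changes
$\|\psi_h\|_2^2$ by at most
\[
 \|h\|_\infty^2E[\sigma_1^2\ind\{\sigma_1>n^{1/q}\}]
 \le Cn^{2/q-1}\|h\|_\infty^2=o(\lambda_n^2)\|h\|_\infty^2 .
\]
Let $\Sigma=E[\bar\Phi_i\bar\Phi_i^\top]+\lambda_n^2I$. The matrices
$\Sigma^{-1/2}(\bar\Phi_i\bar\Phi_i^\top+\lambda_n^2I)\Sigma^{-1/2}$ have mean
$I$. By \eqref{eq:feature}, their norms are at most
$R=1+Cn^{2/q}\lambda_n^{-2}\log n$. The ratio $n_1/R$ grows polynomially, so
the matrix Chernoff bound shows that, with probability tending to one,
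\[
 \tfrac12z^\top\Sigma z\le\frac1{n_1}\sum_{i\in I_1}\psi_h(U_i)^2
 +\lambda_n^2\|z\|^2\le2z^\top\Sigma z\quad\text{for all }z .
\]
Together with $\|z\|\le\|h\|_\infty$ and \eqref{eq:rows}, this proves (ii).
\end{proof}

\begin{lemma}[Approximation of instruments]\label{lem:projection}
Under Assumption~\ref{ass:smooth}, let $\Pi$ be the Lebesgue-orthogonal
projection onto $\cH_n''$. For $f\in\cD$ and every instrument $h$,
\[
 \|\Pi h\|_\infty\le C\|h\|_\infty,\qquad\cN(\Pi h)\le C\cN(h),\qquad
 |E[f(\Pi h-h)]|\le Cn^{-1/2}\|h\|_\infty .
\]
\end{lemma}

\begin{proof}
On each cell, $\Pi$ is a rescaled copy of one polynomial projection. It is
therefore bounded on Lebesgue $L_1$ and $L_\infty$, uniformly in $n$. Since it
is self-adjoint, every integrable $\varphi$ satisfies
\[
 \Bigl|\int\varphi(\Pi h-h)\Bigr|=\Bigl|\int(\Pi\varphi-\varphi)h\Bigr|
 \le C\|h\|_\infty\inf_{v\in\cH_n''}\int|\varphi-v| .
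\]
The fine space has at least $2^{-d}n$ cells. For $\varphi=fp_X$ and the
coordinates of $gp_X$, Taylor's theorem bounds the infimum by
$Cn^{-\kappa/d}\le Cn^{-1/2}$. For $\varphi=\phi_{U_1}$,
Assumption~\ref{ass:smooth}(iii) gives the same bound in root mean square.
As $\psi_h(u)=\int\phi_uh$, we obtain
$\|\psi_{\Pi h}-\psi_h\|_2+\|E[g(\Pi h-h)]\|\le Cn^{-1/2}\|h\|_\infty$.
The claims follow because $n^{-1}\le\tau_n$.
\end{proof}

\subsection{Fixed and local alternatives}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:power}]
Conditionally on the data, $W_n^*\ge x$ has probability at most
$x^{-2}\sum_ll^{-4}$. The test is therefore consistent whenever
$W_n\to_p\infty$. Write $W_n\gtrsim a_n$ if $a_n/W_n=O_p(1)$. Inequalities for
learned instruments below hold with probability tending to one. For fixed $j$,
their positions in the list do not depend on $n$.

\emph{(i) Instruments of the first kind.}
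Let $w\in L_1(F)$, and let $h_n\in\cH$ be deterministic with
$\|h_n\|_\infty\le1$ and $\liminf E[wh_n]>0$. Choose $A$ with
$AE[wh_n]\ge2$ for large $n$, and then $j$ with $\|e_j-Aw\|_1\le1/4$. By
Lemma~\ref{lem:learning}(i), $h_n$ is feasible in \eqref{eq:program}, and the
solution $\widehat h$ satisfies $AE[w\widehat h]\ge3/4-o_p(1)$. Hence
\begin{equation}\label{eq:firstkind}
 E[w\widehat h]\ge c,\qquad\tN(\widehat h)\le\tN(h_n).
\end{equation}
Rescaling $\widehat h$ to supremum norm one preserves the first inequality.

\emph{(ii) Large departures.}
If $w\ne0$, some fixed step function can serve as $h_n\in\cH_n'$ in (i).
Under a fixed alternative, take $w=E[\varepsilon\mid X]$. Uniform convergence
of the criterion, as in Lemma~\ref{lem:expansion}, gives
$\widehat\theta\to_p\theta_*$. Thus
$\widehat R(\widehat h)=E[w\widehat h]+o_p(1)$ and
$\widehat s(\widehat h)=O_p(n^{-1/2})$, so $W_n\gtrsim\sqrt n$. Under local
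alternatives, take $w=q_f$ and note that $E[q_fh]=E[fq_h]$.
Lemma~\ref{lem:expansion} gives
\begin{equation}\label{eq:rootn}
 W_n\gtrsim\sqrt n\rho_n\quad\text{if }\sqrt n\rho_n\to\infty .
\end{equation}
This proves the first two claims of Theorem~\ref{thm:general} and case (a).

\emph{(iii) Reduction for small departures.}
By \eqref{eq:rootn} and passage to subsequences, we may assume
$\sqrt n\rho_n\le\log^2n$. Then $\gamma_n^2=o(\tau_n)$. Since
$\|\psi_{q_h}\|_2\le C\sqrt n\,\cN(h)$, Lemma~\ref{lem:expansion} shows that any
instrument of supremum norm one determined by the learning sample satisfies
\[
 \widehat R(h)+\tau_n\zeta=\rho_nE[fq_h]+O_p(\cN(h)),\qquad
 \widehat s(h)=O_p(\cN(h)).
\]
Say that a deterministic sequence $a_n$ is \emph{achieved} if, for some fixed
$j$, one of its instruments has $|E[fq_{\widehat h}]|\ge ca_n\cN(\widehat h)$.
This property is invariant to rescaling. If $a_n$ is achieved and
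$\rho_na_n\to\infty$, then $W_n\gtrsim\rho_na_n$.

\emph{(iv) Directions outside $\overline\cM$.}
Let $h_n\in\cH$ be uniformly bounded with $\liminf E[q_fh_n]>0$. By
\eqref{eq:firstkind} and Lemma~\ref{lem:learning}(ii), $1/\cN(h_n)$ is achieved.
In case (b), take the given step function with the appropriate sign. In case
(c), take $h_n=\Pi h^\circ$ with $h^\circ$ from \eqref{eq:annihilator}. Then
$h_n\to h^\circ$ in $L_2(F)$, and Lemma~\ref{lem:projection} gives
$\cN(h_n)=O(\tau_n)$. In both cases $1/\tau_n\asymp\cS(f)$ is achieved.

Without Assumption~\ref{ass:smooth}, let $h_n$ be the conditional expectation
of $h^\circ(X)$ given the coarse cell. It converges boundedly and almost surely
to $h^\circ$. Hence $\|\psi_{h_n}\|_2+\|E[gh_n]\|\to0$ and
$\cN(h_n)=o(n^{-1/2})$. Some $a_n\gg\sqrt n$ is achieved, which proves
Theorem~\ref{thm:general} for $f\notin\overline\cM$.

\emph{(v) Piecewise polynomial directions.}
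Let $f\in\cD_j\setminus\cM$. Suppose deterministic $h_n\in\cH$ satisfy
$\cN(h_n)\le C$ and $a_n:=E[fh_n]\gg\sqrt n$. On the set
$\{h\in\cH:\cN(h)\le C\}$ we have $\|h\|_\infty\le C/\tau_n$, and hence, uniformly,
\[
 |\Pt[fh]-E[fh]|=o_p(\lambda_n/\tau_n)=o_p(\sqrt n),\qquad
 |E[f(h-q_h)]|\le C\|E[gh]\|\le C\sqrt n .
\]
Both errors are negligible relative to $a_n$. By \eqref{eq:spanner} and
Lemma~\ref{lem:learning}(ii), some member of the spanner has
$\cN(\widehat h)\le C$ and $|E[fq_{\widehat h}]|\ge ca_n$. So $a_n$ is achieved.

Every step function eventually belongs to $\cH_n'$. Lemma~\ref{lem:step},
with $A$ increasing slowly, therefore supplies such a sequence in $\cH_n'$.
This completes the proof of Theorem~\ref{thm:general}.

Under Assumption~\ref{ass:smooth}, take $h_n=\Pi h_n^\circ$, where $h_n^\circ$
attains at least half the supremum in \eqref{eq:boundary}.
Lemma~\ref{lem:projection} gives $\cN(h_n)\le C$ and
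$E[fh_n]\ge\cS(f)/2-o(\sqrt n)$. Since $\cS(f)\gg\sqrt n$ by
Lemma~\ref{lem:dual}, $\cS(f)$ is achieved. Together with case (a), this proves
case (d).

We have shown that in cases (a)--(d), if $\rho_n/\rho_n^*(f)\to\infty$, then
\begin{equation}\label{eq:final}
 W_n\gtrsim\min\{\rho_n/\rho_n^*(f),\ \log^2n\}.
\end{equation}
The statement on finite rank follows from Lemma~\ref{lem:step}.
\end{proof}

\section{Enhanced Envelope Inference}\label{app:enhanced}

\begin{proof}[Proof of Theorem~\ref{thm:enhanced}]
Part (i) holds because $\widetilde c_n^S\le c_{E,n}^S$. Part (iii) follows from
\eqref{eq:final} and $\ell_n\le\log n$.

For (ii), Theorem~\ref{thm:size} gives $P\{W_n>\ell_n\}\to0$. Squaring
\eqref{eq:denominator} for $h=\ind_x$ and integrating over $x$ gives
\[
 \widehat v_n^{1/2}=\Bigl\{\frac1{n_0}\sum_{i\in I_0}\int_{[0,2]^d}
 \psi_{q_{\ind_x}}(U_i)^2\,dx\Bigr\}^{1/2}+O_p(n^{-1/2}).
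\]
In the degenerate case, $\widehat v_n=O_p(1/n)$, so
$\widetilde c_n^S=c_{A,n}^S$ with probability tending to one. In the
nondegenerate case, $x\mapsto\|\psi_{q_{\ind_x}}\|_2^2$ is positive at some
point of $[0,1]^d$ and is continuous from above. Its integral over $[0,2]^d$ is
therefore positive, and $\widehat v_n$ converges to this integral. Thus
$\widetilde c_n^S=c_{E,n}^S$ with probability tending to one. In each case
\eqref{eq:hls} gives the limit $\alpha$.
\end{proof}

\end{document}
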